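# Equilibrium Bandits with Continuous Actions: Transients Make Learning Exponentially Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose an agent applies an additive control, such as a vector of prices, to an unknown nonlinear system in $\mathbb R^d$ for $T$ turns. Under a fixed action the system contracts to an equilibrium, with convergence time $\tau$. The agent never sees the state. It only receives a noisy value of an unknown concave function of the state, and it competes with the best equilibrium. The equilibrium reward is in general neither concave nor smooth in the action. We present an algorithm, Probe and Return (PAR), that learns from the transients and plans every experiment so that the system stays near optimal while it recovers. We prove that PAR has regret $\mathrm{poly}(d,\tau,D,\log T)\sqrt T$, where $D$ is the radius of the problem. We also prove that transients are indispensable: an agent that is shown noisy equilibrium rewards instead, with no waiting at all, needs $\exp(\Omega(d^{1/4}))$ turns on instances that PAR solves in polynomially many. Both results apply to pricing in unknown strongly monotone games.

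## 1 Introduction

Markets, power grids and road networks settle into equilibria that depend on the prices set by an operator. The operator would like a good equilibrium, but it seldom has a model of the participants, and privacy or scale may hide their individual decisions. Often all it sees is one noisy measure of overall performance per turn.

Chandak, Bistritz and Bambos (2023) formalized this task as *equilibrium bandits*. Their UECB algorithm holds each of $K$ actions for longer and longer epochs, and it treats the distance from equilibrium as noise to be waited out. Prices, however, are continuous and high dimensional, so a grid of them has exponentially many arms. Concavity of the objective does not obviously help, because an unknown nonlinear map stands between the prices and the equilibrium.

This raises two questions. Can an optimal equilibrium be learned at a cost polynomial in the dimension? And is waiting for equilibrium the right way to learn it?

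We answer the first question positively, with the optimal $\sqrt T$ regret up to logarithms (Theorem 1). We answer the second negatively: noisy equilibrium rewards can remain uninformative for exponentially long (Theorem 2). A system that takes time to converge can therefore be exponentially easier to optimize than one that jumps to the same equilibria instantly.

The reason is that a change of action moves the next state by a *known* vector, before the unknown dynamics distort it. Transients thus expose the objective in coordinates where it is concave. Two obstacles remain. The agent must find an action that *holds* the hidden state at a good point. It must also repeat each experiment many times, and the system may pass through bad states as it recovers between repetitions. PAR overcomes both with sequences of proximal steps. In particular, it learns a cheap recovery path for each experiment by recursively running coarser experiments.

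### 1.1 Related Work

The closest work is by Chandak et al. (2023, 2024). The later paper controls a strongly monotone game through linear prices. It enforces linear constraints at equilibrium, using the vector of constraint violations as feedback. It allows constrained players and stochastic gradients, which we do not. In exchange, we optimize an arbitrary concave objective from scalar feedback. The idea of optimizing over the responses, where the objective is concave, and then finding prices that induce the chosen response appears in Roth, Ullman and Wu (2016). There the responses are observed.

Extremum seeking (Krstić and Wang, 2000) and model-free feedback optimization (He et al., 2022; Robert and Bianchin, 2026) tune the steady state of an unknown plant. Without convexity of the steady-state objective, their guarantees are typically local. Probing faster than the plant settles has precedents there, for example for Wiener–Hammerstein plants (Moase and Manzie, 2012). We know of no earlier separation between transient and steady-state feedback like the one proved here.

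When the dynamics are linear, the equilibrium reward is concave in the action, and bandit convex optimization applies (Agarwal et al., 2013; Lattimore, 2024). Mussi, Metelli and Restelli (2023) treat linear dynamics with linear rewards. With nonlinear dynamics the equilibrium cost is only *hidden convex*. Fatkhullin, He and Hu (2024) minimize such functions using stochastic subgradients and weak convexity. Barakat et al. (2026) allow bandit feedback, for smooth reparameterizations that meet a geometric condition. Theorem 2 shows that hidden convexity alone does not suffice.

We use several standard tools: proximal steps (Rockafellar, 1976), shallow ellipsoid cuts (Nemirovski and Yudin, 1983; Grötschel, Lovász and Schrijver, 1988), and spherical gradient estimates (Flaxman, Kalai and McMahan, 2005). Lemma 1 follows the idea of building cuts from function values (Lee, Sidford and Vempala, 2018). Moving uphill before cutting, and sampling bad points only coarsely, are both found in Agarwal et al. (2013). Hiding information in a narrow cone is a device of Singer and Vondrák (2015) and Risteski and Li (2016).

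## 2 Problem Formulation

At turn $t=1,\dots,T$ the agent picks $a_t\in\mathbb R^d$. The state and the observed reward are
$$z_t=g(z_{t-1})+a_t,\qquad y_t=f(z_t)+\eta_t,$$
where the $\eta_t$ are i.i.d. and subgaussian with parameter 1. The agent knows neither $g$ nor $f$, and it observes only $y_t$. Norms are Euclidean.

**Assumption 1.** The agent knows $\tau\ge1$ and $D\ge1$ for which the following hold, with $\gamma=e^{-1/\tau}$.

(a) $\|g(z)-g(z')\|\le\gamma\|z-z'\|$ for all $z,z'$. Hence each action $a$ has a unique equilibrium $z^*(a)=g(z^*(a))+a$.

(b) $f:\mathbb R^d\to\mathbb R$ is concave and 1-Lipschitz, and it has a maximizer $z^\circ$. We call $\Delta(z)=f(z^\circ)-f(z)$ the *gap* of $z$.

(c) The ball $\mathcal Z$ of radius $D$ around $z^\circ$ contains $z_0$, $z^*(0)$, and every state with gap at most 1.

Part (a) is the convergence assumption of Chandak et al. (2023), specialized to additive actions and the Euclidean norm. Part (c) holds for some $D$ whenever the set of maximizers is bounded. We often use $1/(1-\gamma)\le2\tau$.

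Every state $z$ is the equilibrium of the action $z-g(z)$. The regret against the best equilibrium is therefore
$$R(T)=\sum_{t=1}^T\Delta(z_t).$$
No policy can beat this benchmark, even with full knowledge of the system. Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. Let $T\ge3$ and $\Lambda=(2d\tau D\log T)^C$. Under Assumption 1, PAR (Algorithm 1) plays actions of norm at most $8D$, outputs an action $\hat a$, and satisfies*
$$\mathbb E[R(T)]\le\Lambda\sqrt T,\qquad \mathbb E\big[\Delta(z^*(\hat a))\big]\le\frac{\Lambda}{\sqrt T}.$$

The rate $\sqrt T$ is necessary even for $d=1$ and $g=0$. This follows from the usual two-point argument for $f_\pm(z)=-|z\mp1|/(2\sqrt T)-\frac12(|z|-1)_+$.

To compare with learning at equilibrium, say that an agent has *equilibrium feedback* if it observes $f(z^*(a_t))+\eta_t$, with $\eta_t\sim N(0,1)$. For this agent convergence takes no time.

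**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds. Let $\tau\ge1$, let $S\ge2$, let $m\ge1$ be an integer, and let*
$$d\ge C_0\tau^2m^2S^2\log S,\qquad D=\sqrt{2\tau}\,e^{2(m-1)/\tau},\qquad T\le S^{2m}.$$
*For every agent with equilibrium feedback there is an instance satisfying Assumption 1 on which, with probability at least $2/3$, all its actions and its final output have equilibrium gap at least $1/(2D)$. This holds even if the agent knows $f$.*

Two choices of parameters show the size of the separation.

- Take $S=2$ and $\tau=m$, so that $d=\Theta(m^4)$ and $D=O(\sqrt m)$. Equilibrium feedback needs $\exp(\Omega(d^{1/4}))$ turns to get below gap $1/(2D)$. PAR needs $\mathrm{poly}(d)$ turns.
- Take $\tau=1$, fix $m$ and let $S$ grow. Then $D$ is a constant and equilibrium feedback needs $d^{m-o(1)}$ turns. Since $m$ is arbitrary, no polynomial bound holds even for $\tau=1$.

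The lower bound also covers agents that wait in the original model. Suppose an agent plays actions of norm at most $8D$, and uses a reward only after holding the action for $\tau\log(320\tau DT)$ turns. Each reward it uses then has mean within $1/(10T)$ of the equilibrium reward. By Pinsker's inequality, the conclusion of Theorem 2 holds for it with probability at least $0.6$.

## 3 PAR Algorithm

PAR runs in phases. During a phase it keeps a *base action* $\theta$, whose hidden equilibrium $b=z^*(\theta)$ is the *base*. A *path* $P$ is a finite sequence of actions. Its *states* are those reached by playing $P$ from $b$. The last of them is $\mathrm{end}(P)$, and $\mathrm{end}(\emptyset)=b$. We explain the design informally here, starting without noise.

### 3.1 The Noiseless Case

Holding $\theta$ brings the system back to $b$, so any path can be replayed. Fix a path $P$ and an action $a$, and let $p=g(\mathrm{end}(P))+a$. Playing $P$ and then $a+v$ reveals $f(p+v)$. Although $p$ is unknown, the agent can thus minimize the convex function
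$$\Psi(v)=\Delta(p+v)+\mu\|v\|^2,\qquad \|v\|\le2D.\tag{1}$$
We call this a *step*.

One step reaches a good state, but the system does not stay there. So the agent takes further steps, each centered at the action found by the previous one, with a geometrically growing penalty $\mu$. The sum of the gap and a weighted squared velocity then barely increases. The state comes to rest while remaining good, and the last action holds it in place. This is the routine Settle.

### 3.2 The Noisy Case

With noise, measuring $f(\mathrm{end}(P))$ to accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ replays. A passive return to $b$ can cost constant regret per replay, even when $P$ and $b$ are both nearly optimal. For $\sqrt T$ regret we can afford only about $\varepsilon$ per replay.

PAR therefore first learns a return path that stays nearly optimal. The path consists of steps centered at $\theta$. These steps require measurements, which require return paths of their own. However, a return path can be $Q$ times less accurate than the measurement it serves. Choosing $Q$ larger than the branching factor of this recursion makes its total cost a convergent geometric series.

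Let Minimize, $M$ and $\xi$ be the procedure, query bound and tolerance of Lemma 1 below. Set
$$n=\lceil20\tau\log T\rceil+1,\quad \lambda=\gamma^{-1/2},\quad \Gamma=20\tau^2n,\quad A=12\Gamma/\xi,\quad Q=4nMA\Gamma D.$$
For levels $k\ge0$, set
$$\varepsilon_k=Q^{-k-1},\qquad \rho_k=A\varepsilon_k,\qquad N_k=\Big\lceil\frac{32\log T}{\varepsilon_k^2}\Big\rceil,\qquad \mu_{k,j}=\frac{\rho_k\lambda^j}{4D^2}.$$
If $Q>\sqrt T$, PAR plays and outputs the action $0$. Otherwise it runs Algorithm 1. As a safeguard, played actions and the output are projected onto the ball of radius $8D$ around the origin.

---

**Algorithm 1: PAR**

**Initialization:** Set $\theta=0$ and play it for $n$ turns.

**For phases $K=0,1,2,\dots$ do**

1. Play $\theta$ for $N_K$ turns. Let $\beta$ be the average reward.
2. Compute $P=\mathrm{Settle}_K$.
3. Play $P$ once, and replace $\theta$ by the last action of $P$.

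**After turn $T$,** stop and output the current $\theta$.

**function $\mathrm{Settle}_K$:** Start with $P=\emptyset$ and $a=\theta$. For $j=1,\dots,n$, replace $a$ by $\mathrm{Step}_K(P,a,\mu_{K,j})$ and append it to $P$. Output $P$.

**function $\mathrm{Return}_k(P)$:** For $j=1,\dots,n$, append $\mathrm{Step}_k(P,\theta,\mu_{k,j})$ to $P$. Output the extended path.

**function $\mathrm{Step}_k(P,a,\mu)$:** Run Minimize on $\{\|v\|\le2D\}$ with accuracy $\rho_k$. Answer each query $v$ by $\mu\|v\|^2-\mathrm{Query}_k(P')$, where $P'$ is $P$ followed by $a+v$. Output $a$ plus the result of Minimize.

**function $\mathrm{Query}_k(P)$:** For $i=0,\dots,k$, compute $\hat x=\mathrm{Measure}_i(P)$. Output $\hat x$ as soon as $\hat x<\beta-\rho_i$ or $i=k$.

**function $\mathrm{Measure}_i(P)$:** If $i=0$, let the *loop* $L$ be $P$ followed by $n$ copies of $\theta$. Otherwise let $L=\mathrm{Return}_{i-1}(P)$. Play $L$ a total of $N_i$ times in a row. Output the average of the $N_i$ rewards received at the end of the prefix $P$.

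---

## 4 Regret Analysis

We split the proof of Theorem 1 into five lemmas, which are proved in the appendix. Assume $Q\le\sqrt T$. A phase $K\ge1$ begins only after $N_{K-1}\ge\varepsilon_{K-1}^{-2}$ turns. Hence every phase that begins by turn $T$ has
$$\varepsilon_K\ge\frac1{Q\sqrt T}\ge\frac1T,\qquad K+1\le\log T.\tag{2}$$

The first lemma minimizes a convex function from values with *relative* errors. This is what allows Query to abandon bad points early.

**Lemma 1.** *There are $M\ge1$ and $\xi\in(0,1/9]$, with $M$ and $1/\xi$ polynomial in $d$ and $\log T$, and a randomized procedure Minimize with the following property. Let $\Psi:\mathbb R^d\to\mathbb R$ be convex, let $B$ be a ball, and let $\Psi^*=\min_B\Psi$. Suppose $\max_B\Psi-\Psi^*\le T^{11}\rho$. Given $B$ and $\rho$, Minimize queries at most $M$ points of $B$. Call an answer $o(v)$ admissible if*
$$|o(v)-\Psi(v)-\kappa|\le\xi\big(\Psi(v)-\Psi^*+\rho/4\big),$$
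*where $\kappa$ is a fixed unknown constant. Except with probability $T^{-3}$, either some answer is inadmissible or the output $v\in B$ has $\Psi(v)\le\Psi^*+\rho$.*

A call of $\mathrm{Step}_k$ is *accurate* if it minimizes (1) to within $\rho_k$. The next lemma compares the result of such a step with any reachable point.

**Lemma 2.** *Suppose $v$ minimizes (1) to within $\rho$, and let $x=p+v$. Every $c$ with $\|c-p\|\le2D$ satisfies*
$$\Delta(x)+\mu\|v\|^2+\frac\mu\lambda\|x-c\|^2\le\Delta(c)+\mu\|p-c\|^2+3\tau\rho.$$

We need three more definitions.

- A path is *$k$-good* if all its states have gap at most $\Gamma\rho_k$. Since $\Gamma\rho_k\le1$, these states lie in $\mathcal Z$.
- A base $b$ is *valid for phase $K$* if $b\in\mathcal Z$ and, when $K\ge1$, $\Delta(b)\le5\tau n\rho_{K-1}$.
- A call $\mathrm{Step}_k(P,a,\mu)$ is *proper* if $P$ is $k$-good, $\|p-z^\circ\|\le3D$, and the minimum of (1) is at most $\Gamma\rho_k$.

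The third lemma contains the two energy arguments. It shows that the hidden state can be brought back to the base, or brought to rest, without leaving the good region.

**Lemma 3.** *Let the base be valid for phase $K$. Consider a call of $\mathrm{Return}_k(P)$ with $k<K$ and $P$ $k$-good, or the call $\mathrm{Settle}_K$, for which we put $k=K$. Each of its $n$ steps is proper provided the earlier ones were accurate. If all are accurate, the output path is $k$-good, and:*

*(a) for Return, it ends within $T^{-3}$ of $b$;*

*(b) for Settle, it ends within $T^{-3}$ of the equilibrium of its last action, and this equilibrium is valid for phase $K+1$.*

After initialization, PAR is always playing some path. We call the corresponding state of that path the *nominal* state. The next lemma shows that the true system follows the plan despite the noise.

**Lemma 4.** *With probability at least $1-2/T$, the following hold up to turn $T$.*

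*(a) Every phase has a valid base, the safeguard changes no action, and the true state is within $T^{-2}$ of the nominal state.*

*(b) Every completed step is accurate. Every completed call $\mathrm{Measure}_i(P)$ outputs a value within $\varepsilon_i$ of $f(\mathrm{end}(P))$.*

*(c) All states of a loop $L$ formed by $\mathrm{Measure}_i$ have gap at most $Q^2\varepsilon_i$.*

The last lemma bounds the cost of the recursion. Let $U=66nQ^2\log^2T$.

**Lemma 5.** *On the event of Lemma 4, phase $K$ occupies at most $2QU/\varepsilon_K^2$ of the $T$ turns. The gaps of its nominal states sum to at most $2QU/\varepsilon_K$.*

Theorem 1 follows by summing over the phases and applying (2).

## 5 Application: Strongly Monotone Games

Let player $i$ choose a vector $z_i$ and have utility $u_i(z)-\langle\pi_i,z_i\rangle$, where a manager sets the prices $\pi=(\pi_i)_i$. Let $F(z)=(\nabla_{z_i}u_i(z))_i\in\mathbb R^d$. The players use gradient play with a known step size $\alpha$:
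$$z_t=z_{t-1}+\alpha\big(F(z_{t-1})-\pi_t\big).$$
Suppose that $F$ is $\ell$-Lipschitz and that the game is $\sigma$-strongly monotone:
$$\langle F(z)-F(z'),z-z'\rangle\le-\sigma\|z-z'\|^2.$$

**Proposition 1.** *(a) If $\alpha\le\sigma/\ell^2$, these dynamics satisfy Assumption 1(a) with $a_t=-\alpha\pi_t$ and $\tau=2/(\alpha\sigma)$.*

*(b) For every $g$ satisfying Assumption 1(a), there is a $d$-player game with $\sigma=1-\gamma$ and $\ell=2$ whose Nash equilibrium under prices $\pi$ is $z^*(-\pi)$.*

By part (a), the manager attains the regret of Theorem 1 for any objective satisfying Assumption 1(b,c), without seeing any player's utility or decision. The objective may have kinks, as max-min fairness and capacity penalties do. The prices have norm at most $8D/\alpha$. By part (b), Theorem 2 applies to a manager that sees the objective only at Nash equilibria.

## 6 Conclusions

For additive control of a contraction with a concave objective, an optimal equilibrium can be learned from one noisy number per turn, with $\sqrt T$ regret and polynomial dependence on the other parameters. The information that makes this possible lies in the transients, and discarding them can cost an exponential factor.

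We did not optimize the degree of the polynomial, and it is large. Our hard instances are nonsmooth, so the separation may be smaller for smooth systems. Constrained players, stochastic dynamics and non-Euclidean contractions remain open.

## A Appendix

### A.1 Lower Bound for Equilibrium Feedback (Theorem 2)

We split the state into $m$ blocks, each with a secret target, at geometrically growing scales. The equilibrium of each block shifts so as to cancel what the reward would reveal about the next block. Only the smallest block leaks information.

**The reward.** Split $\mathbb R^d$ into $m$ blocks, each of dimension at least $\lfloor d/m\rfloor$. Set
$$w_j=\frac{\gamma^{2(j-1)}}{\sqrt{2\tau}},\qquad f(z)=-\sum_{j=1}^mw_j\|z_j\|.$$
The function $f$ is concave, and it is 1-Lipschitz because $\sum_jw_j^2\le1$. Also $z^\circ=0$ and $\Delta(z)\ge w_m\|z\|=\|z\|/D$.

**The equilibrium map.** Let $v_j$ be a unit vector in block $j$, and put
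$$r_j=S^{j-m},\qquad \delta=\frac{\gamma-\gamma^2}2\in\Big[\frac1{11\tau},\frac18\Big],\qquad \zeta=\frac\delta{3S}.$$
Write $\mathrm{clip}(t,s)$ for the projection of $t$ onto $[-s,s]$. For $x$ in block $j$, define
$$\nu_j(x)=\sqrt{\|x\|^2+r_j^2},\qquad \tilde\nu_j(x)=\sqrt{\nu_j(x)^2-2r_j\,\mathrm{clip}(\langle x,v_j\rangle,\zeta\|x\|)}.$$
Let $e_j=\tilde\nu_j-\nu_j$ and $e_{m+1}=0$. Since $|\tilde\nu_j^2-\nu_j^2|\le2\zeta r_j\|x\|\le\zeta\nu_j^2$, we have
$$|e_j|\le2\zeta r_j,\qquad \tilde\nu_j\ge\sqrt{1-\zeta}\,\nu_j\ge\tfrac23r_j.\tag{3}$$
Both $\nu_j$ and the clipped inner product are 1-Lipschitz. Hence, almost everywhere,
$$\|\nabla e_j\|\le\Big|\frac{\nu_j}{\tilde\nu_j}-1\Big|+\frac{r_j}{\tilde\nu_j}\le\frac2{\sqrt{1-\zeta}}-1\le1+2\zeta,$$
so $e_j$ is $(1+2\zeta)$-Lipschitz.

Let $\chi(x,t)=\mathrm{clip}(t,\delta\|x\|)\,x/\|x\|$, with $\chi(0,t)=0$. This map is 1-Lipschitz in $t$. It equals $\mathrm{sign}(t)$ times the projection of $\delta x$ onto the ball of radius $|t|$, so it is $\delta$-Lipschitz in $x$. Define
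$$\psi_j(u)=r_jv_j+\chi\big(u_j-r_jv_j,\ \gamma^2e_{j+1}(u_{j+1})\big),\qquad \Phi(u)=u-\psi(u).$$
The Lipschitz constant of $\psi$ is at most $\delta+\gamma^2(1+2\zeta)\le\gamma^2+2\delta=\gamma$. In particular, $\Phi$ is a bijection.

**The dynamics.** Set $g(z)=z-(1-\gamma^2)\Phi^{-1}(z)$. Take $z=\Phi(u)$ and $z'=\Phi(u')$, and write $s=u-u'$ and $q=\psi(u)-\psi(u')$. Then $z-z'=s-q$ and $g(z)-g(z')=\gamma^2s-q$. Moreover,
$$\|\gamma^2s-q\|^2-\gamma^2\|s-q\|^2=(1-\gamma^2)\big(\|q\|^2-\gamma^2\|s\|^2\big)\le0.$$
So $g$ is a $\gamma$-contraction, and $z^*(a)=\Phi(u)$ for $u=a/(1-\gamma^2)$. Since $e_j(0)=0$, the point $z^*(0)=-(r_jv_j)_j$ has norm at most $\sqrt{4/3}\le D$. With $z_0=z^*(0)$, Assumption 1 holds.

**The cancellation.** Call an action *generic* if $|\langle u_j,v_j\rangle|\le\zeta\|u_j\|$ for every $j$. In that case $\|u_j-r_jv_j\|=\tilde\nu_j(u_j)$. By (3),
$$\gamma^2|e_{j+1}|\le2\zeta Sr_j=\tfrac23\delta r_j\le\delta\|u_j-r_jv_j\|,$$
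so the clipping in $\chi$ is inactive. Therefore
$$\|\Phi_j(u)\|=\nu_j(u_j)+e_j(u_j)-\gamma^2e_{j+1}(u_{j+1}).$$
As $w_{j+1}=\gamma^2w_j$, the weighted sum telescopes:
$$f(z^*(a))=-\sum_jw_j\nu_j(u_j)-w_1e_1(u_1).\tag{4}$$
Every generic action also has $\Delta(z^*(a))\ge w_m\tilde\nu_m(u_m)\ge2/(3D)$.

**Indistinguishability.** Draw the $v_j$ independently and uniformly from their spheres. Let $G$ be the event that the $T$ actions and the output are all generic. We compare three mean reward functions.

First, let the mean reward be $-\sum_jw_j\nu_j(u_j)$. Then the actions are independent of the $v_j$. A uniform unit vector $v\in\mathbb R^k$ satisfies $\Pr(|\langle x,v\rangle|>\zeta\|x\|)\le2e^{-k\zeta^2/2}$ (Ball, 1997). Using $\zeta\ge1/(33\tau S)$ and $T\le S^{2m}$, we get, for $C_0$ large enough,
$$\Pr(G^c)\le2m(T+1)e^{-\lfloor d/m\rfloor\zeta^2/2}\le\tfrac14.$$

Second, let the mean reward be the right side of (4), for all actions. By (3) it differs from the first by at most $2\zeta r_1\le S^{-m}/12$. The KL divergence between the two interactions is at most $TS^{-2m}/288\le1/288$. By Pinsker's inequality, now $\Pr(G)\ge\frac34-\frac1{24}>\frac23$.

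Third, let the mean reward be $f(z^*(a))$. By (4), this interaction coincides with the second until a non-generic action is chosen, so $\Pr(G)$ is unchanged. Some fixed choice of the $v_j$ therefore has $\Pr(G)\ge2/3$. ∎

### A.2 Proof of Lemma 1

Put $\varepsilon=\rho/4$ and $h=\Psi-\Psi^*+\varepsilon$. On $B$ we have $\varepsilon\le h\le5T^{11}\varepsilon$. The procedure uses only differences of answers, so we may assume that admissible answers satisfy $|o-h|\le\xi h$. Set
$$J=\lceil\log_2(10T^{11})\rceil,\quad s=\frac1{2dJ},\quad r=\frac s{64\sqrt d},\quad \xi=\frac r{80d},\quad N=\Big\lceil\frac{C_1d^3\log(dT)}{r^2}\Big\rceil,$$
where $C_1$ is a large absolute constant.

We use the standard shallow-cut bound (Grötschel et al., 1988, Section 3.3). If the boundary of a half-space passes within $1/(2d)$ of the origin, then its intersection with the unit ball lies in an explicit ellipsoid whose volume is at most $e^{-1/(20d)}$ times that of the ball.

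**The procedure.** Start with the ellipsoid $B$ and run $20d^2J$ rounds. In each round, work in affine coordinates where the current ellipsoid is the unit ball.

1. *Climb.* Query $x_0=0$. Given $x_i$, query its $2d$ neighbors at distance $s$ along the coordinate axes, and let $x_{i+1}$ be the one with the largest answer. Stop at the first $i$ with $o(x_{i+1})-o(x_0)\le2^{i+1}\varepsilon$, or at $i=J-1$. Call $x=x_i$ the *candidate* of the round.
2. *Cut.* Draw independent uniform unit vectors $W_1,\dots,W_N$, and compute
$$\hat G=\frac d{rN}\sum_{l=1}^N\big(o(x+rW_l)-o(x)\big)W_l.$$
Cut with the half-space $\{y:\langle\hat G,y-x\rangle\le0\}$, using any direction if $\hat G=0$.

If the climb is about to query a point outside $B$, end the round instead by cutting with a half-space that contains $B$ and has that point on its boundary. All points of a climb have norm at most $Js=1/(2d)$, so the shallow-cut bound always applies. The points $x+rW_l$ lie in the convex hull of the neighbors of $x$, and hence in $B$.

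Finally, output the candidate with the smallest answer, or any point of $B$ if there is no candidate. At most $M=20d^2J(1+2dJ+N)$ queries are made.

**The climb finds a point where $h$ is locally comparable to its value.** Suppose the answers are admissible, and let $H=h(x)$. The stopping inequality holds automatically at $i=J-1$. Thus every neighbor $w$ of $x=x_i$ has
$$(1-\xi)h(w)\le(1+\xi)h(x_0)+2^{i+1}\varepsilon.$$
If $i=0$, the right side is at most $(3+\xi)H$. If $i\ge1$, the climb did not stop at $i-1$, so $(1+\xi)H\ge(1-\xi)h(x_0)+2^i\varepsilon$. The right side is then at most $2(1+\xi)H$. In both cases $h(w)\le4H$.

By convexity, $0\le h\le4H$ on the ball of radius $s/\sqrt d$ around $x$. On the ball of half that radius, $h$ is therefore Lipschitz with constant $8\sqrt dH/s=H/(8r)$.

**The cut keeps the good points.** Let $X$ be uniform in the ball of radius $r$ around $x$. The divergence theorem gives
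$$\bar G:=\mathbb E\nabla h(X)=\frac dr\,\mathbb E\big[(h(x+rW_1)-H)W_1\big].$$
The vectors $\frac dr(h(x+rW_l)-H)W_l$ have norm at most $dH/(8r)$. Apply Hoeffding's inequality in each coordinate, conditionally on the past, and take a union bound over the rounds. Except with probability $T^{-3}$, their average is within $H/16$ of $\bar G$ in every round whose climb had admissible answers. Errors in the answers add at most $\frac dr\cdot5\xi H=H/16$. Hence $\|\hat G-\bar G\|\le H/8$.

For $y$ in the current ellipsoid, convexity and Jensen's inequality give
$$h(y)\ge\mathbb E\big[h(X)+\langle\nabla h(X),y-X\rangle\big]\ge H+\langle\bar G,y-x\rangle-H/8.$$
Since $\|y-x\|\le2$, it follows that
$$\langle\hat G,y-x\rangle\le h(y)-5H/8.\tag{5}$$

Let $Y$ be $B$ shrunk by the factor $2^{-J}$ toward a minimizer of $\Psi$ on $B$. By convexity, $h\le2\varepsilon$ on $Y$. If no candidate had $H<4\varepsilon$, then by (5) no cut would remove any point of $Y$. But the final volume is at most $e^{-dJ}\mathrm{vol}(B)<\mathrm{vol}(Y)$. So some candidate has $H<4\varepsilon$. The output then has $h\le4\varepsilon\frac{1+\xi}{1-\xi}\le5\varepsilon$, that is, $\Psi\le\Psi^*+\rho$. ∎

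### A.3 Proof of Lemma 2

Let $v^*$ be the minimizer of (1) and let $u=c-p$. By strong convexity, every feasible $w$ has $\mu\|w-v^*\|^2\le\Psi(w)-\Psi(v^*)$. Young's inequality and $1/(\lambda-1)\le2\tau$ then give
$$\frac\mu\lambda\|v-u\|^2\le\mu\|u-v^*\|^2+\frac\mu{\lambda-1}\|v-v^*\|^2\le\Psi(u)-\Psi(v^*)+2\tau\rho\le\Psi(u)-\Psi(v)+3\tau\rho.$$
This is the claim, because $v-u=x-c$. ∎

### A.4 Proof of Lemma 3

Write $\rho=\rho_k$ and $\mu_j=\mu_{k,j}$. Let $x_0$ be the end of the initial path. For step $j$, let $p_j$ be the point $p$ in (1), and let $x_j$ be the new state. Since $\lambda^2\gamma^2=\gamma$,
$$\gamma^2\mu_j=\gamma\,\mu_{j-1}/\lambda.\tag{6}$$

We argue by induction on $j$. At each step we choose a comparator $c\in\mathcal Z$ with $\|p_j-c\|\le2D$, and show that the right side in Lemma 2 is at most $\Gamma\rho$. This proves that the step is proper. If the step is accurate, it also proves $\Delta(x_j)\le\Gamma\rho$, and so $x_j\in\mathcal Z$.

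**(a) Return.** Use the comparator $c=b$ and the energy
$$E_j=\Delta(x_j)+\frac{\mu_j}\lambda\|x_j-b\|^2.$$
We have $p_j=g(x_{j-1})+\theta$ and $b=g(b)+\theta$. Hence $\|p_j-b\|\le\gamma\|x_{j-1}-b\|\le2D$. The quantity $\mu_j\|p_j-b\|^2$ is at most $\rho$ for $j=1$. For $j\ge2$ it is at most $\gamma E_{j-1}$, by (6). Lemma 2 gives
$$E_1\le\Delta(b)+4\tau\rho,\qquad E_j\le\Delta(b)+\gamma E_{j-1}+3\tau\rho.$$
Since $k<K$ and the base is valid, $\Delta(b)\le5\tau n\rho$. All these right sides are therefore at most
$$\frac{\Delta(b)+4\tau\rho}{1-\gamma}\le18\tau^2n\rho\le\Gamma\rho.$$
Finally, $\lambda^{n-1}\ge T^{10}$, so
$$\|x_n-b\|\le\sqrt{\lambda\Gamma\rho/\mu_n}\le2D\sqrt\Gamma\,T^{-5}\le T^{-3}.$$

**(b) Settle.** Here $x_0=b$. Let $a^{(j)}$ be the action found by step $j$, and use the energy
$$E_j=\Delta(x_j)+\frac{\mu_j}\lambda\|x_j-x_{j-1}\|^2.$$
In the first step $p_1=b$ and $v=x_1-x_0$. Lemma 2 with $c=z^\circ$ gives $E_1\le\mu_1D^2+3\tau\rho\le4\tau\rho$.

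For $j\ge2$, take $c=x_{j-1}$. We have $p_j=g(x_{j-1})+a^{(j-1)}$ and $x_{j-1}=g(x_{j-2})+a^{(j-1)}$. Hence $\|p_j-c\|\le\gamma\|x_{j-1}-x_{j-2}\|\le2D$. Lemma 2 and (6) give
$$E_j\le\Delta(x_{j-1})+\gamma\frac{\mu_{j-1}}\lambda\|x_{j-1}-x_{j-2}\|^2+3\tau\rho\le E_{j-1}+3\tau\rho\le4\tau n\rho\le\Gamma\rho.$$

Let $b'=z^*(a^{(n)})$. By contraction,
$$\|x_n-b'\|\le\frac{\|g(x_n)+a^{(n)}-x_n\|}{1-\gamma}\le2\tau\|x_n-x_{n-1}\|\le4\tau D\sqrt\Gamma\,T^{-5}\le T^{-3},$$
where we used $4\tau D\sqrt\Gamma\le Q\le\sqrt T$. By (2), $\Delta(b')\le4\tau n\rho_K+T^{-3}\le5\tau n\rho_K\le1$. So $b'$ is valid for phase $K+1$. ∎

### A.5 Proof of Lemma 4

**Excluded events.** Each empirical average, in Measure or in the estimate $\beta$, uses $N_i$ turns for some level $i$. These turns are fixed before the first of them is played. The average noise thus exceeds $\varepsilon_i/2$ in absolute value with probability at most $2e^{-N_i\varepsilon_i^2/8}\le2T^{-4}$. At most $T$ averages begin by turn $T$.

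The function (1) is determined when a step begins. For a proper step, (2) gives $0\le\Psi\le5D+\rho_k\lambda^n\le T^{11}\rho_k$ on the feasible ball, so Lemma 1 applies conditionally on the past. Steps of the same level occupy disjoint nonempty sets of turns, so at most $T^2$ steps begin by turn $T$.

We exclude the large noise averages and the exceptional events of Lemma 1. Their total probability is at most $2/T$.

We now go through the run in chronological order, assuming that all claims have held so far. Along with the claims of the lemma, we show that every step is proper and that every call of Return meets the hypotheses of Lemma 3.

**Bases and steps.** The first base $z^*(0)$ is valid by Assumption 1(c). Later bases are valid by Lemma 3(b). Each new step is proper by Lemma 3. Consequently, every path $P'$ passed to $\mathrm{Query}_k$ consists of a $k$-good path followed by one action, and $q=\mathrm{end}(P')$ is within $5D$ of $z^\circ$.

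**Calls of Return.** A call $\mathrm{Return}_i(P')$ occurs only inside some $\mathrm{Query}_k(P')$, with $i<k\le K$, that did not stop at level $i$. Both $\beta$ and the level $i$ measurement have error at most $\varepsilon_i$. Hence
$$\Delta(q)\le\Delta(b)+\rho_i+2\varepsilon_i\le(5\tau n+3)\rho_i\le\Gamma\rho_i.$$
So $P'$ is $i$-good, as Lemma 3 requires.

**Loops.** For $i\ge1$, Lemma 3(a) shows that the loop of $\mathrm{Measure}_i$ ends within $T^{-3}$ of $b$. Its gaps are at most $\Gamma\rho_{i-1}=\Gamma AQ\varepsilon_i\le Q^2\varepsilon_i$.

For $i=0$, we have $\|q-b\|\le6D$. The loop therefore ends within $6D\gamma^n\le T^{-3}$ of $b$, and its gaps are at most $7D\le Q^2\varepsilon_0$. This gives (c).

**Actions.** Every action played, including $\theta$, maps some $x\in\mathcal Z$ to some $x'$ within $5D$ of $z^\circ$. With $b_0=z^*(0)=g(b_0)$, the action equals $(x'-b_0)-(g(x)-g(b_0))$. Its norm is at most $6D+2D$, so the safeguard is inactive.

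**Tracking and measurements.** Initialization ends within $2D\gamma^n\le T^{-3}$ of $b_0$. While a path is played, the distance between the true and nominal states cannot grow. Each completed loop or change of base adds at most $T^{-3}$ to it. The distance thus stays at most $T^{-2}\le\varepsilon_K/2$. Together with the noise bound, this shows that $\mathrm{Measure}_i$ has error at most $\varepsilon_i$ and that $|\beta-f(b)|\le\varepsilon_K$.

**Accuracy of steps.** If $\mathrm{Query}_k$ reaches level $k$, its error is at most $\rho_k/A$. If it stops at a level $i<k$, then
$$\Delta(q)\ge f(b)-f(q)\ge\rho_i-2\varepsilon_i\ge\rho_i/2,$$
and its error is at most $\rho_i/A\le2\Delta(q)/A$. Since the step is proper, $\Delta(q)\le\Psi(v)\le\Psi(v)-\Psi^*+\Gamma\rho_k$. In either case the error is at most
$$\frac{3\Gamma\rho_k+2(\Psi(v)-\Psi^*)}A\le\xi\big(\Psi(v)-\Psi^*+\rho_k/4\big).$$
All answers are therefore admissible, with $\kappa=-f(z^\circ)$. By Lemma 1 the step is accurate, which completes the induction. ∎

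### A.6 Proof of Lemma 5

Settle and each nested Return add at most $n$ actions to a path, and the levels strictly decrease along the nesting. Every loop therefore has length at most $(K+2)n\le2n\log T$. Also $N_i\le33\log T/\varepsilon_i^2$. By Lemma 4(c), the $N_i$ repetitions in $\mathrm{Measure}_i$ take at most $U/\varepsilon_i^2$ turns and have total gap at most $U/\varepsilon_i$.

Let $c_i$ be the largest total nominal gap of a call of $\mathrm{Measure}_i$, counting its subcalls and only turns up to $T$. Building its loop takes at most $nM$ queries. Each query directly calls $\mathrm{Measure}_l$ at most once for each $l<i$. Thus
$$c_i\le\frac U{\varepsilon_i}+nM\sum_{l<i}c_l.$$
We have $\sum_{l<i}\varepsilon_l^{-1}\le2/(Q\varepsilon_i)$ and $Q\ge4nM$. Induction gives $c_i\le2U/\varepsilon_i$. The same induction bounds the duration of a call by $2U/\varepsilon_i^2$.

Now consider the three parts of phase $K$. A valid base has $\Delta(b)\le Q^2\varepsilon_K$, so holding $\theta$ costs at most $U/\varepsilon_K$. Settle costs at most $nM\sum_{l\le K}c_l\le QU/\varepsilon_K$. Playing its path costs at most $n$. The sum is at most $2QU/\varepsilon_K$. The duration is bounded in the same way, with $\varepsilon_K^2$ in place of $\varepsilon_K$. ∎

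### A.7 Proof of Theorem 1

Both $Q$ and $U$ are polynomial in $d,\tau,D$ and $\log T$.

If $Q>\sqrt T$, the action $0$ keeps the state within $3D$ of $z^\circ$. Then $R(T)\le3DT\le3DQ\sqrt T$ and $\Delta(z^*(0))\le D\le DQ/\sqrt T$.

Otherwise, let $K$ be the last phase that begins by turn $T$, and work on the event of Lemma 4. Initialization costs at most $3Dn$. Replacing nominal states by true states costs at most $T\cdot T^{-2}\le1$. Lemma 5 and (2) give
$$R(T)\le3Dn+1+\frac{4QU}{\varepsilon_K}\le3Dn+1+4Q^2U\sqrt T.$$
The duration bounds give $T\le n+4QU/\varepsilon_K^2\le5QU/\varepsilon_K^2$. The output is the action of a valid base, so
$$\Delta(z^*(\hat a))\le Q^2\varepsilon_K\le Q^2\sqrt{5QU/T}.$$

Off the event of Lemma 4, the safeguard keeps all states, and also $z^*(\hat a)$, within $8D/(1-\gamma)\le16\tau D$ of $z^*(0)$. All gaps are then at most $17\tau D$. This adds at most $34\tau D$ to the expected regret, and at most $34\tau D/T$ to the expected gap of the output. ∎

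### A.8 Proof of Proposition 1

(a) Here $g(z)=z+\alpha F(z)$. Expanding the square, as in Proposition 2 of Chandak et al. (2023), gives
$$\|g(z)-g(z')\|^2\le(1-2\alpha\sigma+\alpha^2\ell^2)\|z-z'\|^2\le e^{-\alpha\sigma}\|z-z'\|^2.$$

(b) Let $F(z)=g(z)-z$, and give player $i$ the scalar decision $z_i$ and the utility $u_i(z)=\int_0^{z_i}F_i(s,z_{-i})\,ds$. Then $F$ is 2-Lipschitz, and the game is $(1-\gamma)$-strongly monotone. Each utility is concave in the player's own decision. So $z$ is a Nash equilibrium under prices $\pi$ exactly when $F(z)=\pi$, that is, when $z=z^*(-\pi)$. ∎
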